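# Sharp dimension-independent convergence rates of the projected Newton method for Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected Newton method (PNT) computes a regularized solution of a Bayesian linear inverse problem together with its regularization parameter, taking one damped Newton step each time a Krylov subspace is enlarged. Li gave a convergence theorem for PNT and left its rate open. We determine the rate. To reach a tolerance $\varepsilon$, PNT needs at most $\log_2\log_2(1/\varepsilon)+O(1)$ more iterations than MINRES needs when given the exact regularization parameter. For problems on which MINRES converges linearly or at the usual superlinear rates, the two residuals agree asymptotically within the factor $(2c)^{-1/2}$, where $c$ is the Armijo constant. This factor is optimal, and the parameter converges with twice the exponent of the solution. The results hold in Hilbert space for every convergent run. A cost-free normalization guarantees convergence and makes the constants polynomial in one condition number.

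## 1. Introduction

Many tasks in imaging and geoscience ask for an unknown $x\in\mathbb R^n$ from data $b=Ax+\epsilon\in\mathbb R^m$, where $A$ is ill conditioned. With noise $\epsilon\sim\mathcal N(0,M)$ and prior $x\sim\mathcal N(0,\lambda N)$, the posterior mode minimizes $\lambda\|Ax-b\|_{M^{-1}}^2+\|x\|_{N^{-1}}^2$. If $\lambda$ is chosen by the discrepancy principle with safety factor $\tau$, the mode and the parameter are the solution $x^*$ and the Lagrange multiplier $\lambda^*$ of

$$\min_x \tfrac12\|x\|_{N^{-1}}^2\quad\text{s.t.}\quad \tfrac12\|Ax-b\|_{M^{-1}}^2\le\tfrac12\tau m. \tag{1.1}$$

Landi [9] applied a damped Newton method to the optimality conditions of such problems. Cornelis, Schenkels and Vanroose [4] projected the Newton system onto a growing Krylov subspace. Li [10] extended their method to general $M$ and $N$ through the generalized Golub–Kahan bidiagonalization (gen-GKB) [3], obtaining PNT. Gazzola and Sabaté Landman [6] proved convergence of a related scheme that interlaces bidiagonalization with a scalar Newton iteration.

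The main theorem of [10] (Theorem 4.1, with Corollary 4.8) states that a merit function $h(x_k,\lambda_k)$ tends to zero and that $(x_k,\lambda_k)\to(x^*,\lambda^*)$. The constants in its proof come from the terminated bidiagonalization, which may take $\min\{m,n\}$ steps. That paper closes by asking for the rates of $h(x_k,\lambda_k)$, $\|x_k-x^*\|$ and $|\lambda_k-\lambda^*|$, and for their dependence on the problem.

The closest rates we know concern Lanczos methods for the trust-region subproblem [2, 7, 8, 14]. We borrow from them the idea of comparing with a linear solver at the optimal multiplier. A doubled exponent for the multiplier appears in [8]. Those analyses assume that each projected problem is solved exactly. They do not apply to PNT, whose iterates are never feasible and whose line search can reject the full step arbitrarily close to the solution.

Our contributions are the following.

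- We prove global convergence of PNT in Hilbert space, with dimension-independent constants, after a normalization of $N$ and $\lambda_0$. The iteration itself is unchanged.
- We compare PNT, from above and below and on each individual problem, with MINRES [11] applied to the Tikhonov system at $\lambda^*$. The key observation is that the Armijo search performs an inexact version of minimal residual smoothing [15].
- We deduce accelerated linear and superlinear rates for all three quantities in Li's question, and we give examples of sharpness.

We do not use the convergence theorem of [10]. Its step-length bound [10, Lemma 4.7] treats the line search as starting from $1$, although the algorithm shortens the first trial step to keep $\lambda_k$ positive. Such rules can cause stalling [12], and we show that PNT can stall on unnormalized data when its backtracking factor is close to $1$. Our rate theorem covers every run that does not stall, so it strengthens the conclusion of [10] wherever that conclusion holds.

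Section 2 describes the problem and the method. Section 3 proves global convergence, and Section 4 establishes the rates. Section 5 gives the examples, and Section 6 concludes. Arithmetic is exact throughout.

## 2. Noise constrained minimization and the projected Newton method

### 2.1. Noise constrained minimization

Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, let $b\in Y$, and put $T=A^*A$. We minimize $\frac12\|x\|^2$ subject to $\varphi(x)\le0$, where

$$\varphi(x)=\tfrac12(\|Ax-b\|^2-\sigma^2),\qquad d(x)=\nabla\varphi(x)=Tx-A^*b .$$

Problem (1.1) is the case in which $X$ and $Y$ carry the $N^{-1}$ and $M^{-1}$ inner products, $A^*=NA^\top M^{-1}$, and $\sigma^2=\tau m$. As in [10], we assume the following.

**Assumption 1.** $\inf_x\|Ax-b\|<\sigma<\|b\|$.

In particular, $A^*b\ne0$ and $\varphi_0:=\varphi(0)>0$. For $z=(x,\lambda)$, the Lagrangian $\mathcal L(z)=\frac12\|x\|^2+\lambda\varphi(x)$ has gradient

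$$F(z)=(g(z),\varphi(x)),\qquad g(x,\lambda)=x+\lambda d(x).$$

The merit function of [10] is $h=\frac12\|F\|^2$.

For $\lambda\ge0$, the minimizer of $\mathcal L(\cdot,\lambda)$ is $x_\lambda=\lambda(I+\lambda T)^{-1}A^*b$. With $H(\lambda)=\varphi(x_\lambda)$, we have

$$d(x_\lambda)=-(I+\lambda T)^{-1}A^*b,\qquad H'(\lambda)=-\langle A^*b,(I+\lambda T)^{-3}A^*b\rangle<0. \tag{2.1}$$

Here $H(0)>0$. If $\varphi(x)<0$, then $\lambda H(\lambda)\le\mathcal L(x,\lambda)<0$ for large $\lambda$. So $H$ has a unique zero $\lambda^*>0$, and the solution is $z^*=(x^*,\lambda^*)$ with $x^*=x_{\lambda^*}$. Set

$$\kappa=1+\lambda^*\|A\|^2,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

From $F(z^*)=0$ we get $\varphi_0=\langle A^*b,x^*\rangle-\frac12\|Ax^*\|^2$ and $\|Ax^*\|^2\le\langle A^*b,x^*\rangle$. Hence

$$\lambda^*\|A^*b\|^2/(2\kappa)\le\varphi_0\le\lambda^*\|A^*b\|^2. \tag{2.2}$$

### 2.2. Projected Newton method

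Let $\mathcal K_k=\operatorname{span}\{T^iA^*b:0\le i<k\}$, let $P_k$ be the orthogonal projector onto $\mathcal K_k$, and put $T_k=P_kT|_{\mathcal K_k}$. The gen-GKB process builds an orthonormal basis $v_1,v_2,\dots$ of these spaces in which $T_k$ is tridiagonal. Its termination step is $k_t=\sup_k\dim\mathcal K_k\le\infty$. We write $\omega_0=\|A^*b\|$ and $\omega_i=\langle v_{i+1},Tv_i\rangle>0$ for $1\le i<k_t$.

Fix $c,\eta\in(0,1)$ with

$$\zeta:=\eta(1-c)-\tfrac12>0.$$

This includes the values $c=10^{-4}$, $\eta=0.9$ of [10], and it implies $c<\frac12$.

PNT starts from $z_0=(0,\lambda_0)$ with $\lambda_0>0$. In step $k$, write $z=(x,\lambda)=z_{k-1}$ and let $g,d,\varphi$ be evaluated there.

1. Find $\Delta z=(\Delta x,\Delta\lambda)\in\mathcal K_k\times\mathbb R$ with
$$(I+\lambda T_k)\Delta x+\Delta\lambda\,d=-g,\qquad\langle d,\Delta x\rangle=-\varphi. \tag{2.3}$$
2. Put $\bar\gamma_k=1$ if $\Delta\lambda\ge0$, and $\bar\gamma_k=\min\{1,\eta\lambda/|\Delta\lambda|\}$ otherwise.
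3. Set $z_k=z+\gamma_k\Delta z$, where $\gamma_k$ is the first $\gamma$ among $\bar\gamma_k,\eta\bar\gamma_k,\eta^2\bar\gamma_k,\dots$ with
$$\|F(z+\gamma\Delta z)\|^2\le(1-2c\gamma)\|F(z)\|^2. \tag{2.4}$$

In the basis $\{v_i\}$, this is the algorithm of [10] without its stopping test. We write

$$f_k=\|F(z_k)\|=\sqrt{2h(z_k)},\qquad z_k^+=(x_k^+,\lambda_k^+)=z+\Delta z.$$

Since $x\in\mathcal K_{k-1}$, both $d$ and $g$ lie in $\mathcal K_k$. As $F$ is quadratic,

$$F(z+\gamma\Delta z)=(1-\gamma)F(z)+\gamma(w_k,0)+\gamma^2\big(\Delta\lambda\,T\Delta x,\tfrac12\|A\Delta x\|^2\big), \tag{2.5}$$

where $w_k=\lambda(I-P_k)T\Delta x$ is orthogonal to $\mathcal K_k$.

If $\varphi>0$, then $d\ne0$ by Assumption 1. With $S_k=(I+\lambda T_k)^{-1}$, system (2.3) then has the unique solution

$$\Delta\lambda=\frac{\varphi-\langle d,S_kg\rangle}{\langle d,S_kd\rangle},\quad \Delta x=-S_k(g+\Delta\lambda\,d),\quad\text{so that}\quad \lambda_k^+=\frac{\varphi-\langle d,S_kx\rangle}{\langle d,S_kd\rangle}. \tag{2.6}$$

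Also $A\Delta x\neq0$, so (2.5) gives $\varphi(x_k)>0$; compare [10, Lemma 4.4]. The line search terminates by Lemma 3.3 below. By induction, all steps are defined, with $\lambda_k>0$, $\varphi(x_k)>0$ and $0<f_k\le f_{k-1}$.

**Constants.** Let $\Theta\ge2$ be an upper bound for

$$\|A\|^2,\quad\|A^*b\|,\quad1/\|A^*b\|,\quad\lambda^*,\quad1/\lambda^*,\quad\lambda_0 .$$

The symbols $C,C_0,C_1,C_2$ denote numbers, at least $1$, that equal an absolute power of $\Theta$ times a factor depending only on $c$ and $\eta$. The value of $C$ may change at each occurrence. By (2.1) and (2.2), the numbers $\kappa$, $\varphi_0$, $f_0$ and $\|d(x^*)\|$ lie in $[1/C,C]$. So does $|H'|$ on $[\lambda^*/2,2\lambda^*]$.

We call the data **normalized** if

$$\|A^*b\|=1\quad\text{and}\quad 0<\lambda_0\le\varphi_0/2 .$$

For (1.1), the first condition is met by dividing $N$ by $b^\top M^{-1}ANA^\top M^{-1}b$, which the first gen-GKB step provides. This leaves $x^*$, the covariance $\lambda^*N$ and the Krylov subspaces unchanged.

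**Remark 2.1.** Replacing $(A,b,\sigma,\lambda_0)$ by $(A/s,sb,s\sigma,s^2\lambda_0)$ multiplies $z_k$, $z^*$, $F(z_k)$ and $\varphi_0$ by $s^2$. It preserves $\kappa$, the step lengths and the normalization. For normalized data we may therefore take $\varphi_0=1$, and then (2.2) allows $\Theta=2\kappa$.

## 3. Global convergence analysis

This section proves the following result.

**Theorem 3.1.** *For every $\lambda_0>0$, exactly one of the following holds.*

- *(a) The number $\underline\gamma=\inf_k\bar\gamma_k$ is positive, and for all $k$,*
$$f_k\le(1-\underline\gamma/C)^kf_0,\qquad\|z_k-z^*\|\le Cf_k.$$
- *(b) PNT stalls: $\sum_k\bar\gamma_k<\infty$, and $\lambda_k=(1-\eta)\lambda_{k-1}$ for all large $k$.*

*For normalized data, (a) holds with $\underline\gamma\ge1/C$.*

The proof uses two lemmas.

**Lemma 3.2.** *Let $z=(x,\lambda)$ satisfy $\lambda\ge0$, $\varphi(x)\ge0$ and $f:=\|F(z)\|\le f_0$. Then $\|z-z^*\|\le Cf$ and $1/C\le\|d(x)\|\le C$.*

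*Proof.* Put $e=x-x^*$, $\nu=\lambda-\lambda^*$, $d^*=d(x^*)$, $S=(I+\lambda T)^{-1}$ and $\|u\|_S^2=\langle u,Su\rangle$. From $F(z^*)=0$ we obtain

$$e=S(g-\nu d^*),\qquad \varphi(x)=\langle d^*,Sg\rangle-\nu\|d^*\|_S^2+\tfrac12\|Ae\|^2. \tag{3.1}$$

If $\nu\le0$, this gives $|\nu|\,\|d^*\|^2/\kappa\le(1+\|d^*\|)f$.

If $\nu>0$, then $\nu\|Ae\|^2\le\langle e,(I+\lambda T)e\rangle=\|g-\nu d^*\|_S^2$. Inserting this in (3.1) yields

$$0\le2\nu\varphi(x)\le\|g\|_S^2-\nu^2\|d^*\|_S^2 .$$

Thus $\nu^2\|d^*\|^2\le(\kappa+\nu\Theta)f^2$, and so $\nu\le C(f+f^2)$.

In both cases $|\nu|\le Cf$. Then (3.1) gives $\|e\|\le Cf$, and hence $\|d(x)\|\le C$.

Finally, $x'=x^*-d^*/\Theta$ satisfies $\varphi(x')\le-\|d^*\|^2/(2\Theta)$. By convexity, $\|d(x)\|\,\|x-x'\|\ge\varphi(x)-\varphi(x')\ge1/C$. Since $\|x-x'\|\le C$, the lower bound follows. ∎

**Lemma 3.3.** *Let $f=f_{k-1}$. Then $\|\Delta z\|+\|w_k\|\le Cf$, and for $\gamma\in[0,1]$,*

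$$\Big|\,\|F(z+\gamma\Delta z)\|^2-(1-\gamma)^2f^2-\gamma^2\|w_k\|^2\Big|\le C_1\gamma^2f^3. \tag{3.2}$$

*With $W_k=\|w_k\|^2+C_1f^3$, the line search terminates with*

$$\gamma_k\ge\min\Big\{\bar\gamma_k,\frac{(1+2\zeta)f^2}{f^2+W_k}\Big\}\ge\min\{\bar\gamma_k,1/C\}. \tag{3.3}$$

*Proof.* Lemma 3.2 gives $\lambda\le C$ and $\langle d,S_kd\rangle\ge1/C$, so the first claim follows from (2.6). In (2.5), the first two terms are orthogonal and the third has norm at most $C\gamma^2f^2$. This proves (3.2).

By (3.2), test (2.4) holds whenever $(1-\gamma)^2f^2+\gamma^2W_k\le(1-2c\gamma)f^2$, that is, whenever $\gamma\le2(1-c)f^2/(f^2+W_k)$. Either $\gamma_k=\bar\gamma_k$, or $\gamma_k/\eta$ was rejected. Since $2\eta(1-c)=1+2\zeta$ and $W_k\le Cf^2$, we obtain (3.3). ∎

**Proof of Theorem 3.1.** By (2.4) and (3.3), $f_k\le(1-\bar\gamma_k/C)f_{k-1}$. If $\sum\bar\gamma_k=\infty$, then $f_k\to0$. The two lemmas give $\lambda_k\to\lambda^*$ and $\Delta\lambda\to0$, so $\bar\gamma_k=1$ eventually and (a) holds. If $\sum\bar\gamma_k<\infty$, then (3.3) gives $\gamma_k=\bar\gamma_k<1$ eventually, which is (b).

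Now let the data be normalized. Expanding $\varphi$ gives the identity

$$\varphi(x)-\langle d,x\rangle=2\varphi_0-\varphi(x)-\langle A^*b,x\rangle .$$

At an iterate we have

$$\langle A^*b,x\rangle\le\|x\|\le\|g\|+\lambda\|d\|,\qquad \varphi(x)+\|g\|\le\sqrt2f_0\le\sqrt{5/2}\,\varphi_0<1.6\,\varphi_0.$$

Since $\|I-S_k\|\le\lambda\Theta$, the numerator of $\lambda_k^+$ in (2.6) is at least $0.4\varphi_0-C\lambda$. So there is a threshold $1/C$ such that $\lambda\le1/C$ implies $\lambda_k^+\ge0$, and hence $\bar\gamma_k\ge\eta$. Above this threshold, $\bar\gamma_k\ge1/C$ because $|\Delta\lambda|\le C$. ∎

## 4. Convergence rate analysis

### 4.1. Main results

Throughout this section, PNT is in case (a) of Theorem 3.1, and we enlarge $\Theta$ so that $\Theta\ge1/\underline\gamma$. For normalized data this is no restriction. In that case, by Theorem 3.1 and Remark 2.1, **every constant $C$ is polynomial in $\kappa$ alone** when iterates, residuals and tolerances are measured in units of $\varphi_0$.

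Our benchmark is

$$\rho_k=\min_{x\in\mathcal K_k}\|(I+\lambda^*T)x-\lambda^*A^*b\|,$$

the residual of MINRES when $\lambda^*$ is known in advance. Every $x\in\mathcal K_k$ satisfies $\|x-x^*\|\ge\rho_k/\kappa$, so $\rho_k$ limits every method that works in these subspaces. Define

$$k_{\rm PNT}(\varepsilon)=\min\{k:f_k\le\varepsilon\},\qquad k_{\rm MR}(\varepsilon)=\min\{k:\rho_k\le\varepsilon\}.$$

**Theorem 4.1.** *Suppose that the data are normalized or, more generally, that PNT does not stall.*

*(i) For $0<\varepsilon\le\frac14$,*
$$k_{\rm MR}(\varepsilon)-C\le k_{\rm PNT}(\varepsilon)\le k_{\rm MR}(\varepsilon)+\log_2\log_2(1/\varepsilon)+C.$$

*(ii) There is an integer $K\le C$ such that, for all $k>j\ge K$,*
$$(1-Ckf_k)\rho_k\le f_k\le\frac1{\sqrt{2c}}\,\frac{1+q^{2(k-j)}}{1-q^{2(k-j)}}\Big[(1+Ckf_j)\rho_k+Cf_j^2\Big].$$

*(iii) For $k\ge1$, with $\chi_k=\max_{1\le i\le k}f_{i-1}/f_i$,*
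$$\rho_k/\kappa\le\|x_k-x^*\|\le Cf_k,\qquad|\lambda_k-\lambda^*|\le C(k+\chi_k^2)f_k^2 .$$

The term $f_j^2$ in (ii) is the Newton error. It is negligible unless MINRES converges extremely fast. Call a positive sequence $\bar\rho_k\to0$ *regular* if $\log\bar\rho_k/\log\bar\rho_{k-1}\to1$. Examples are $q^k$, $(k!)^{-a}$ and $\exp(-ak^2)$ with $a>0$.

**Corollary 4.2.** *Let $\rho_k\le\bar\rho_k$ with $(\bar\rho_k)$ regular, and let $\delta>0$. Then $f_k\le(1+\delta)\bar\rho_k/\sqrt{2c}$ beyond an index that depends only on $\Theta,c,\eta,\delta$ and $(\bar\rho_k)$. If $(\rho_k)$ is itself regular, then*

$$1\le\liminf_{k\to\infty}\frac{f_k}{\rho_k}\le\limsup_{k\to\infty}\frac{f_k}{\rho_k}\le\frac1{\sqrt{2c}},\qquad\|x_k-x^*\|\asymp\rho_k,\qquad|\lambda_k-\lambda^*|\le\rho_k^{2-o(1)}.$$

For compact $A$, let $s_1\ge s_2\ge\cdots$ be its singular values, padded with zeros. For (1.1), these are the singular values of $M^{-1/2}AN^{1/2}$.

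**Corollary 4.3.** *The following upper bounds hold for all $k\ge1$. The constant $C'$ depends only on $\Theta,\kappa,c,\eta$ and, in the last two rows, on $D,a>0$.*

| Operator | $\sqrt{h(x_k,\lambda_k)}$ and $\lVert x_k-x^*\rVert$ | $\lvert\lambda_k-\lambda^*\rvert$ |
|---|---|---|
| bounded | $C'q^k$ | $C'kq^{2k}$ |
| $s_i\le Di^{-a}$ | $(C')^k(k!)^{-2a}$ | $(C')^k(k!)^{-4a}$ |
| $s_i\le D\exp(-ai)$ | $(C')^k\exp(-ak^2)$ | $(C')^k\exp(-2ak^2)$ |

**Remark 4.4.** Smoothness and noise enter through $\lambda^*$, by a classical estimate [5]. Let $b=AT^{\beta/2}u+\epsilon$ with $0\le\beta\le1$ and $\|\epsilon\|<\sigma$. Then $\sigma=\|(I+\lambda^*AA^*)^{-1}b\|\le\|\epsilon\|+(\lambda^*)^{-(1+\beta)/2}\|u\|$. Hence

$$\kappa\le1+\|A\|^2\big(\|u\|/(\sigma-\|\epsilon\|)\big)^{2/(1+\beta)}.$$

### 4.2. Proofs

For $\lambda>0$, let $\hat x_k(\lambda)$ minimize $\mathcal L(\cdot,\lambda)$ over $\mathcal K_k$. This is the conjugate gradient iterate for the Tikhonov system. Put

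$$r_k(\lambda)=\|g(\hat x_k(\lambda),\lambda)\|,\qquad\rho_k(\lambda)=\min_{x\in\mathcal K_k}\|g(x,\lambda)\|,\qquad H_k(\lambda)=\varphi(\hat x_k(\lambda)).$$

Thus $\rho_k=\rho_k(\lambda^*)$, and we write $r_k=r_k(\lambda^*)$. For $k\ge k_t$, we have $r_k(\lambda)=\rho_k(\lambda)=0$ and $H_k=H$.

In the next lemma, (4.1) and (4.3) are classical; see [1, 11, 13]. We include their short proofs.

**Lemma 4.5.** *For $0\le k<k_t$,*

$$r_k(\lambda)=\frac{\lambda^{k+1}\omega_0\cdots\omega_k}{\det(I+\lambda T_k)},\qquad\rho_k(\lambda)^{-2}=\sum_{i=0}^kr_i(\lambda)^{-2}, \tag{4.1}$$

$$1+\frac k{1+\lambda\Theta}\le\frac{\lambda r_k'(\lambda)}{r_k(\lambda)}\le k+1. \tag{4.2}$$

*For all $i,j\ge0$, with $A$ compact in the last inequality,*

$$\rho_{j+i}\le\frac{2q^i}{1+q^{2i}}\rho_j,\qquad\rho_j\le r_j\le\sqrt\kappa\,\rho_j,\qquad\rho_{j+i}\le\rho_j\prod_{l=1}^i(\lambda^*s_l^2). \tag{4.3}$$

*For $k\ge1$ and $\lambda\in[\lambda^*/2,2\lambda^*]$,*

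$$k\,r_k(\lambda)^2/C\le H_k(\lambda)-H(\lambda)\le Ck\,r_k(\lambda)^2. \tag{4.4}$$

*Proof.* For $1\le k<k_t$, Cramer's rule shows that the $v_k$-coordinate of $\hat x_k(\lambda)$ is $\pm\lambda^k\omega_0\cdots\omega_{k-1}/\det(I+\lambda T_k)$. The residual is this coordinate times $\lambda\omega_kv_{k+1}$. This gives the first formula, which is immediate for $k=0$.

The points $\hat x_0(\lambda),\dots,\hat x_k(\lambda)$ therefore span $\mathcal K_k$ affinely and have mutually orthogonal residuals. Minimizing $\sum t_i^2r_i(\lambda)^2$ subject to $\sum t_i=1$ gives the second formula. Logarithmic differentiation gives $\lambda r_k'(\lambda)/r_k(\lambda)=1+\operatorname{tr}(I+\lambda T_k)^{-1}$, and hence (4.2).

The residuals $g(x,\lambda^*)$ with $x\in\mathcal K_k$ are the vectors $p(I+\lambda^*T)g(0,\lambda^*)$ with $\deg p\le k$ and $p(0)=1$. So $\rho_{j+i}\le\|p(I+\lambda^*T)\|\rho_j$ whenever $\deg p\le i$ and $p(0)=1$. The scaled Chebyshev polynomial on $[1,\kappa]$ gives the first bound in (4.3). The polynomial with zeros $1+\lambda^*s_l^2$, $l\le i$, gives the last. The first bound also implies

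$$\rho_k^{-2}-\rho_j^{-2}\ge\Big(\frac{1-q^{2(k-j)}}{1+q^{2(k-j)}}\Big)^2\rho_k^{-2}\qquad(j<k<k_t). \tag{4.5}$$

For $j=k-1$ this reads $r_k\le\frac{\kappa+1}{2\sqrt\kappa}\rho_k$, which gives the middle bound.

For (4.4) we may assume $k<k_t$. Let

$$E(\lambda)=\mathcal L(\hat x_k(\lambda),\lambda)-\mathcal L(x_\lambda,\lambda)=\tfrac12r_k(\lambda)^2\ell(\lambda),\qquad\ell(\lambda)=\langle v_{k+1},(I+\lambda T)^{-1}v_{k+1}\rangle.$$

Both points minimize $\mathcal L(\cdot,\lambda)$ over spaces independent of $\lambda$, so $E'=H_k-H$. We have $1/C\le\ell\le1$ and $-\ell\le\lambda\ell'\le0$. With (4.2), this gives $k/C\le\lambda E'/E\le2k+2$, and (4.4) follows. ∎

Near the solution, the full Newton step is a conjugate gradient iterate up to a quadratic error.

**Lemma 4.6.** *There is a constant $C_0$ such that the following holds when $f:=f_{k-1}\le1/C_0$. We have $\bar\gamma_k=1$, $|\lambda_k^+-\lambda^*|\le Cf$ and $\lambda_k^+\in[\lambda^*/2,2\lambda^*]$. With $r_k^+=r_k(\lambda_k^+)$,*

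$$\big|\|w_k\|-r_k^+\big|+\big|\|F(z_k^+)\|-r_k^+\big|\le Cf^2, \tag{4.6}$$

$$k(r_k^+)^2/C-Cf^2\le\lambda_k^+-\lambda^*\le Ck(r_k^+)^2+Cf^2. \tag{4.7}$$

*Proof.* The first three claims follow from Lemmas 3.2 and 3.3. By (2.5), $\|F(z_k^+)-(w_k,0)\|\le Cf^2$. Since $P_kw_k=0$ and

$$P_kg(z_k^+)=(I+\lambda_k^+T_k)\big(x_k^+-\hat x_k(\lambda_k^+)\big),$$

we get $\|x_k^+-\hat x_k(\lambda_k^+)\|\le Cf^2$. Hence $F(\hat x_k(\lambda_k^+),\lambda_k^+)$ is also within $Cf^2$ of $(w_k,0)$. This proves (4.6) and shows that $|H_k(\lambda_k^+)|\le Cf^2$.

For some $\xi$ between $\lambda^*$ and $\lambda_k^+$,

$$|H'(\xi)|(\lambda_k^+-\lambda^*)=-H(\lambda_k^+)=(H_k-H)(\lambda_k^+)-H_k(\lambda_k^+).$$

Now (4.4) gives (4.7). ∎

By (4.1), MINRES satisfies $\rho_k^{-2}=\rho_{k-1}^{-2}+r_k^{-2}$. The line search enforces a similar recursion.

**Lemma 4.7.** *After enlarging $C_0$, the condition $f:=f_{k-1}\le1/C_0$ implies*

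$$f_k^{-2}\ge f_{k-1}^{-2}+2c\,(r_k^++Cf^2)^{-2}. \tag{4.8}$$

*If in addition $\gamma_k<1$, then*

$$f\le Cr_k^+\qquad\text{and}\qquad f_k^2\ge(1-\gamma_k+\zeta\gamma_k)f^2. \tag{4.9}$$

*Proof.* Write $\gamma=\gamma_k$ and $W=W_k$. Test (2.4) gives $f_k^{-2}-f^{-2}\ge2c\gamma/f_k^2$. For (4.8) it therefore suffices to prove

$$f_k^2\le\gamma(r_k^++Cf^2)^2. \tag{4.10}$$

If $\gamma=1$, this follows from (4.6).

Let $\gamma<1$. The full step was rejected, so $W>(1-2c)f^2$ by (3.2). Thus $\sqrt W-\|w_k\|\le C_1f^3/\sqrt W\le Cf^2$, and

$$\sqrt{1-2c}\,f<\sqrt W\le r_k^++Cf^2.$$

For $C_0$ large, this gives $f\le Cr_k^+$. By (3.3),

$$\gamma W\ge(1-\gamma+2\zeta)f^2 .$$

The upper bound in (3.2) now gives $f_k^2\le(1-\gamma)\gamma W+\gamma^2W=\gamma W$, which proves (4.10). The lower bound in (3.2) gives

$$f_k^2\ge(1-\gamma)^2f^2+\gamma^2W-2C_1\gamma f^3\ge(1-\gamma+2\zeta\gamma-2C_1\gamma f)f^2.$$

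Taking $C_0\ge2C_1/\zeta$ completes the proof. ∎

**Proof of Theorem 4.1.** We may assume $f_0>1/C_0$. Theorem 3.1 gives $f_k\le C\exp(-k/C)$, so $kf_{k-1}\le C/k$. There is therefore $K\le C$ such that, for $k>K$,

$$f_{k-1}\le1/C_0,\qquad(k+1)\,|\log(\lambda_k^+/\lambda^*)|\le Ckf_{k-1}\le\log2.$$

Integrating (4.2) yields

$$r_k/2\le r_k^+\le2r_k,\qquad|r_k^+-r_k|\le Ckf_{k-1}r_k\qquad(k>K). \tag{4.11}$$

*Part (ii).* If $k\ge k_t$, then $\rho_k=r_k^+=0$, and the claim follows from (4.8). Let $k<k_t$. By (4.1), (4.2), Bernoulli's inequality and Lemma 3.2,

$$f_k\ge\rho_k(\lambda_k)\ge\min\{1,\lambda_k/\lambda^*\}^{k+1}\rho_k\ge(1-Ckf_k)\rho_k .$$

For $j<i\le k$, we have $r_i\ge\rho_k$ and $f_{i-1}\le f_j$. So (4.11) gives

$$r_i^++Cf_{i-1}^2\le\Lambda r_i,\qquad\Lambda:=1+Ckf_j+Cf_j^2/\rho_k.$$

Summing (4.8) over these $i$ and using (4.1), we obtain

$$f_k^{-2}\ge2c\Lambda^{-2}(\rho_k^{-2}-\rho_j^{-2}).$$

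The upper bound now follows from (4.5).

*Part (i).* By Lemma 3.2,

$$\rho_k\le\kappa\|x_k-x^*\|\le Cf_k. \tag{4.12}$$

Since $\rho_{k+i}\le2q^i\rho_k$ and $1/\log(1/q)\le C$, this gives the lower bound.

Part (ii) with $j=k-1$ gives $f_k\le C_2(\rho_k+f_{k-1}^2)$ for $k>K$. So $u_k=2C_2f_k$ satisfies

$$u_k\le\max\{4C_2^2\rho_k,\;u_{k-1}^2\}\qquad(k>K). \tag{4.13}$$

Choose $k_1$ with $K\le k_1\le k_{\rm MR}(\varepsilon)+C$ such that $u_{k_1}\le\frac12$ and $2C_2\rho_{k_1}\le\varepsilon$. If $f_{k_1+i}>\varepsilon$, then $u_k>4C_2^2\rho_k$ for $k_1<k\le k_1+i$. Hence $u_k\le u_{k-1}^2$ for these $k$, and $\varepsilon<u_{k_1+i}\le2^{-2^i}$. This forces $i<\log_2\log_2(1/\varepsilon)$.

*Part (iii).* The first claim is (4.12). Put $\nu_k=|\lambda_k-\lambda^*|$. Call step $k$ *slow* if $f_{k-1}\le1/C_0$ and $\gamma_k<1$. We claim that every other step satisfies

$$\nu_k\le C(kf_k^2+f_{k-1}^2).$$

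If $f_{k-1}>1/C_0$, this follows from Lemma 3.2. Otherwise $z_k=z_k^+$, and it follows from (4.6), (4.7) and $kf_{k-1}^2\le C$.

In a slow step, $r_k^+\le Cf_{k-1}$ by (4.6) and Lemma 3.3. Then (4.7) gives $\nu_k\le(1-\gamma_k)\nu_{k-1}+\gamma_kCkf_{k-1}^2$. Dividing by the second inequality in (4.9), we get

$$\nu_k/f_k^2\le\max\{\nu_{k-1}/f_{k-1}^2,\;Ck/\zeta\}.$$

The first step is not slow. If $l\le k$ is the last step that is not slow, it follows that

$$\nu_k\le C\big(k+f_{l-1}^2/f_l^2\big)f_k^2. \tag{4.14}$$

This proves (iii). ∎

**Proof of Corollary 4.2.** The sequence $\bar u_k=4C_2^2\bar\rho_k$ is regular. Choose $k_1\ge K$ such that $u_{k_1}\le\frac12$ and $\bar u_{k-1}^2\le\bar u_k$ for $k>k_1$. Induction in (4.13) gives $u_k\le\max\{\bar u_k,2^{-2^{k-k_1}}\}$.

Regularity implies $|\log\bar u_k|=O(1.5^k)$, so $f_k\le2C_2\bar\rho_k$ eventually. It also implies $\bar\rho_{k-i}^2/\bar\rho_k\to0$ for each fixed $i$. Theorem 4.1(ii) with $j=k-i$ and $i$ large now gives the first claim.

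If $(\rho_k)$ is regular, take $\bar\rho_k=\rho_k$. Together with Theorem 4.1(ii) and (iii), this gives the claims on $f_k$ and $x_k$. Moreover, $\log\chi_k$ and $\log k$ are both $o(|\log\rho_k|)$, which gives the claim on $\lambda_k$. ∎

**Proof of Corollary 4.3.** By (4.3), $\rho_k$ is bounded in the three cases by the regular sequences

$$2\Theta^2q^k,\qquad\Theta^2(\Theta D^2)^k(k!)^{-2a},\qquad\Theta^2(\Theta D^2)^k\exp(-ak^2).$$

Corollary 4.2 and (4.12) give the middle column. The boundedly many initial indices are absorbed into $C'$, here and below.

For the last column, let $k>K$ and take $l$ as in (4.14). If $l<k$, then (4.9), (4.11), (4.3) and (4.12) give

$$\zeta^{(k-l)/2}\le f_k/f_l\le C\rho_k/\rho_l .$$

In the first case, $f_k/f_l\le Cq^{k-l}$ follows, also for $l=k$. Then (4.14) gives $\nu_k\le C'kq^{2k}$.

In the other two cases, the product bound in (4.3) decays faster than any geometric sequence, which forces $k-l\le C'$. Now (4.14) gives $\nu_k\le Ckf_{l-1}^2$. The factor $k$ and the bounded shift of the index are absorbed into $(C')^k$. ∎

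## 5. Examples

### 5.1. Sharpness of the rates

**Proposition 5.1.** *For every $q\in(0,\sqrt{1-2c})$, there is a normalized problem with this value of $q$ for which*

$$f_k\asymp q^k,\qquad\lambda_k-\lambda^*\asymp kq^{2k},\qquad f_k/\rho_k\to(1-q^2)^{-1/2}\qquad(k\to\infty).$$

*Thus the first row of Corollary 4.3 is attained, and the constant $(2c)^{-1/2}$ in Corollary 4.2 cannot be lowered.*

*Proof.* Take $X=Y=\ell^2$, $b=e_1$ and $Ae_i=e_i+\omega_ie_{i+1}$. Here $\omega_i=1$, except that $\omega_J=\delta$ for one index $J$. Define $\lambda^*$ by $2+1/\lambda^*=q+1/q$, and let $0<\delta\le\min\{1,q/\lambda^*\}$. Set $\sigma=\|Ax_{\lambda^*}-b\|$ and $\lambda_0=\varphi_0/2$.

Assumption 1 holds by (2.1). The data are normalized, and $\|A\|=2$ gives the prescribed $q$. All constants from Section 4 are independent of $J$ and $\delta$.

Put $t_k=r_k/r_{k-1}$ and $t_0=0$. By (4.1), $t_k=\omega_k/p_k$, where

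$$p_k=1/\lambda^*+1+\omega_k^2-\omega_{k-1}t_{k-1}\ge1/\lambda^*$$

is the $k$th pivot of $T+I/\lambda^*$. Thus $\delta/(q+1/q)\le t_J\le\delta\lambda^*$, and

$$q-t_k=qt_k(q-\omega_{k-1}t_{k-1})\qquad(k\ne J).$$

By induction, $t_k\le q$ for all $k$. Moreover, $1-t_k/q$ is at most $q^{2k}$ for $k<J$, and at most $q^{2(k-J)}$ for $k>J$. So $r_k/q^k$ decreases to a limit that is at least $\delta/C'$, with $C'$ independent of $J$ and $\delta$.

Corollary 4.3, (4.6) and (4.11) now give

$$\big|\|F(z_k^+)\|/r_k-1\big|\le C'kq^k/\delta\qquad(k>K). \tag{5.1}$$

Also $r_J\le\delta\lambda^*r_{J-1}\le C\delta f_{J-1}$. Fix $\delta$ with $C\delta\le q$, and then take $J$ large. Since $q<\sqrt{1-2c}$, estimate (5.1) shows that step $J$ is a full step. With $r_k\le qr_{k-1}$, it shows inductively that all later steps are full.

Hence $f_k/r_k\to1$, while (4.1) gives $r_k^2/\rho_k^2\to1/(1-q^2)$. The claim on $\lambda_k$ follows from (4.7). ∎

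The superlinear bounds on $h$ and $x_k$ are sharp up to the value of $C'$. Take $b=e_1$ and $Ae_i=a_i(e_i+e_{i+1})$, with $a_i=i^{-a}$ or $a_i=\exp(-a(i-1))$. Choose $\sigma$ so that $\lambda^*=1$, and let $\lambda_0=\varphi_0/2$. Then $s_i\le2a_i$, and (4.1) and (4.3) give

$$\rho_k\ge\kappa^{-k-1/2}\prod_{i=1}^ka_ia_{i+1}.$$

The matching lower bounds follow from (4.12).

The double logarithm in Theorem 4.1(i) is also necessary. By (2.3), $\|A\Delta x\|\ge\varphi(x)/\|Ax-b\|$, so (2.5) gives

$$\varphi(x_k)\ge\frac{\varphi(x_{k-1})^2}{3(\sigma^2+2f_0)}.$$

Thus $k_{\rm PNT}(\varepsilon)\ge\log_2\log_2(1/\varepsilon)-O(1)$ on every fixed problem, whereas $k_{\rm MR}(\varepsilon)\le n$ in dimension $n$.

### 5.2. Stalling without normalization

**Proposition 5.2.** *Let $c=10^{-4}$. There are a problem (1.1) with $m=n=4$ and $M=N=I$ satisfying Assumption 1, and a value $\lambda_0>0$, such that PNT stalls for all $\eta$ sufficiently close to $1$.*

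*Proof.* We first study the iteration with full steps. With $\mu=1/\lambda$ and $G=(\mu I+T_k)^{-1}$, formula (2.6) becomes

$$\theta_k=\frac{\varphi-\mu\langle d,Gx\rangle}{\langle d,Gd\rangle},\qquad x_k=x-G(\theta_kd+\mu x),\qquad\mu_k=\mu/\theta_k. \tag{5.2}$$

For invertible $A$, these formulas extend continuously to $\mu=0$.

*Step 1: the orbit with $\mu_0=0$.* Take $b=e_1$ and

$$A=\begin{pmatrix}4&0&0&0\\1&t&0&0\\0&t^2&t^2&0\\0&0&t^3&t^3\end{pmatrix}.$$

Let $\tilde x_k$ minimize $\|Ax-b\|^2$ over $\mathcal K_k$, with minimum $R_k$. For $k\le3$, the number $1/R_k$ is the squared norm of the first $k+1$ entries of $(1,-4,4/t,-4/t^2)$. So $R_1,R_2,R_3\to1/17$ as $t\to\infty$, while $R_k=0$ for $k\ge4$.

With $p_k=\langle b,b-Ax_k\rangle$, (5.2) gives $x_k=x_{k-1}+\theta_k(\tilde x_k-x_{k-1})$ and

$$\theta_k=\frac{\varphi(x_{k-1})}{2\varphi(x_{k-1})+\sigma^2-R_k},\qquad\varphi(x_k)=\frac{\theta_k}2\varphi(x_{k-1}),\qquad p_k=(1-\theta_k)p_{k-1}+\theta_kR_k .$$

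As $t\to\infty$ and $\sigma\to0$,

$$(\theta_1,\theta_2,\theta_3)\to\Big(\frac{17}{32},\frac{289}{450},\frac{83521}{51842}\Big),\qquad(p_1,p_2,p_3)\to\Big(\frac12,\frac{13}{60},-\frac{727}{19320}\Big).$$

For $k\ge4$, we have $0<\theta_k<\frac12$. Fix $t$ large and $\sigma>0$ small. Then every step has $\theta_k>0$ and $\varphi(x_k)<0.9\,\varphi(x_{k-1})$. The iterates converge to $\bar x=\tilde x_4+s(x_3-\tilde x_4)$, where $s=\sigma/\|Ax_3-b\|$ and $\varphi(\bar x)=0$. The last three rows of $A^{-1}$ are $O(1/t)$, so

$$\langle d(\bar x),\bar x\rangle=\sigma^2-sp_3>0,$$
$$\langle d(\bar x),T^{-1}\bar x\rangle\ge s\langle x_3-\tilde x_4,\tilde x_4\rangle=s\big(-p_3/16+O(t^{-2})\big)>0.$$

*Step 2: an orbit that reaches $\lambda=0$.* For $k\ge4$ we have $T_k=T$. Choose a closed ball $U$ about $\bar x$ and $\bar\mu>0$ such that $\varphi<\langle d,x\rangle$ and $\langle d,Gx\rangle>0$ on $U\times[0,\bar\mu]$. By (5.2), (2.5) and compactness, there is $L$ such that, on this set, $\theta_k\ge0$ implies

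$$\max\{\mu,\theta_k,\|\Delta x\|\}\le L\varphi,\qquad\varphi(x_k)\le L\varphi^2. \tag{5.3}$$

Choose $k_1\ge4$ so that $L\varphi(x_{k_1})<\min\{\bar\mu,\frac12\}$ and the closed ball of radius $2L\varphi(x_{k_1})$ about $x_{k_1}$ lies in the interior of $U$. These properties persist for $\mu_0$ in some interval $[0,\mu']$ with $\mu'>0$. So do $\theta_k>0$ and $\varphi(x_k)<0.9\,\varphi(x_{k-1})$ for $k\le k_1$.

For $J>k_1$, let $I_J$ be the set of $\mu_0\in[0,\mu']$ such that $\mu_{k-1}\le\bar\mu$ and $\theta_k>0$ for $k_1<k\le J$. On $I_J$, induction with (5.3) gives, for these $k$,

$$x_k\in\operatorname{int}U,\qquad\varphi(x_k)\le\tfrac12\varphi(x_{k-1}),\qquad\theta_k\le\tfrac12,\qquad\mu_{k-1}<\bar\mu. \tag{5.4}$$

So $I_J$ is relatively open, and it contains $0$. Since $\mu_k\ge2\mu_{k-1}$ in (5.4), we can fix $J$ with $\mu'\notin I_J$. Let $\mu_0^*>0$ be the smallest point of $[0,\mu']\setminus I_J$.

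For $\mu_0<\mu_0^*$ and $k_1<k<J$, we have $\theta_k\ge\mu_{k_1}/\bar\mu$. By continuity, the orbit of $\mu_0^*$ has $\theta_k>0$ for $k<J$, $\mu_{k-1}\le\bar\mu$ for $k_1<k\le J$, and $\theta_J\ge0$. Since $\mu_0^*\notin I_J$, it follows that $\theta_J=0$. The induction for (5.4) still applies. Thus $J$ full steps from $\lambda_0=1/\mu_0^*$ end at a point $z^\circ=(x^\circ,0)$ with $\varphi(x^\circ)<\langle d(x^\circ),x^\circ\rangle$.

*Step 3: the line search.* Replace $A$ by $\varrho A$ and $\lambda_0$ by $\lambda_0/\varrho^2$. This divides $x_k$ and $g(z_k)$ by $\varrho$, and it preserves $\varphi$, $\theta_k$ and $\langle d,x\rangle$. For large $\varrho$, all $J$ full steps satisfy (2.4) strictly, because $0.9^2<1-2c$. For $\eta$ close to $1$, PNT therefore takes the first $J-1$ of them and then accepts $\gamma_J=\eta$. So $z_J\to z^\circ$ as $\eta\to1$.

By (2.6), $\Delta\lambda<0$ at $z^\circ$. On a small closed ball about $z^\circ$ that excludes $z^*$, we thus have $\Delta\lambda<0$ and $\|\Delta z\|\le L'|\Delta\lambda|$ for some $L'$. While the iterates remain in this ball, their path after step $J$ has length at most $L'\lambda_J=L'(1-\eta)\lambda_{J-1}$. For $\eta$ close to $1$ they never leave it, so case (b) of Theorem 3.1 holds. Finally, the scaling of Remark 2.1 achieves $\sigma^2=\tau m$. ∎

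## 6. Conclusion

We have determined the convergence rate of PNT, answering the question in [10]. Computing the regularization parameter along with the solution costs at most $\log_2\log_2(1/\varepsilon)+O(1)$ iterations more than solving the Tikhonov system by MINRES with the parameter known. The resulting linear and superlinear bounds are independent of the dimension, and the parameter converges with twice the exponent of the solution. For normalized data these results need only Assumption 1.

Two questions remain. We have not optimized the power of $\kappa$ in the additive constant of Theorem 4.1(i). We also do not know whether PNT can stall on unnormalized data for the particular value $\eta=0.9$ used in [10].
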